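\documentclass{llncs}
\usepackage{amssymb,amsmath,stmaryrd}
\usepackage[margin=3.3cm]{geometry}

\renewenvironment{proof}{\noindent\textsc{Proof}\quad}{\hfill$\dashv$\par\medskip}
\renewcommand{\phi}{\varphi}
\newcommand{\Kh}{\mathcal{K}h}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\LKh}{\mathbf{L_{Kh}}}
\newcommand{\LSp}{\mathbf{L_{Spec}}}
\newcommand{\SKH}{\mathbb{SKH}}
\newcommand{\GKH}{\mathbb{GKH}}
\newcommand{\WKH}{\mathbb{WKH}}
\newcommand{\Lg}{\mathbb{L}}
\newcommand{\PA}{\mathsf{PA}}
\newcommand{\GL}{\mathbb{GL}}
\newcommand{\Gu}{\mathrm{Good}}
\newcommand{\out}{\mathsf{out}\,}
\newcommand{\ax}[1]{\ensuremath{\mathtt{#1}}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\und}{{\uparrow}}

\title{A Provability Logic of Knowing How}
\author{Claude}
\date{Autonomous unpublished manuscript}
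\institute{}

\begin{document}
\maketitle

\begin{abstract}
In Wang's logic of ``knowing how'', an agent knows how to reach a goal whenever a good plan exists, even if she cannot see that it is good. We require instead that some plan be \emph{provably} good in her theory $T$, a recursively enumerable extension of Peano arithmetic, and prove analogues of both of Solovay's completeness theorems. For $\Sigma_1$-sound $T$, finitely many axiom schemata, among them a L\"ob axiom for knowing how, capture the principles provable in all arithmetically described transition systems. One more schema captures the case where the actions are all computer programs, acting on an arbitrary definable set of states. For sound $T$, adding reflection gives the true principles. The four logics are PSPACE-complete, and the two logics of true principles agree with Wang's on unnested formulas. Under the same assumptions on $T$, we also prove decidability for programs on the full set of natural numbers with arbitrary Boolean input--output specifications.
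\end{abstract}

\section{Introduction}

\subsection{Background: the omniscient planner}
Wang \cite{Wang15} introduced the modality $\Kh(\psi,\phi)$, read ``the agent knows how to achieve $\phi$ given $\psi$''. It is interpreted on labelled transition systems, called \emph{ability maps}, and it holds when one sequence of actions leads without fail from every $\psi$-state to $\phi$-states. The universal modality $\U\phi$ is defined as $\Kh(\neg\phi,\bot)$. Wang gave a complete proof system $\SKH$, and satisfiability is now known to be NP-complete \cite{Areces26}.

The last section of \cite{Wang15} points out that this semantics has its own form of logical omniscience: a plan only has to exist in order to count as known. It also asks for a version in which plans are programs, with branching and iteration. The two issues are connected. On a finite map the agent can check a plan by inspection, but she has no general method for checking that a program meets its specification. What is the logic of knowing how, if the agent must be able to \emph{establish} that her plan works?

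Later work has approached these issues with epistemic relations. Li and Wang \cite{LiWang21} study plans given by a programming language, for an agent who is uncertain about the state. Areces et al.\ \cite{Areces23} give the agent a limited set of plans, some of which she cannot tell apart. In both frameworks the limits of her knowledge are supplied as part of the model. Here they will come from what she can prove.

\subsection{Knowing how and provability}
The idea that an agent should find a strategy and prove that it achieves the goal goes back to McCarthy and Hayes \cite{MH69}. We equip the agent with a theory $T$ extending Peano arithmetic $\PA$, and read $\Kh(\psi,\phi)$ as follows:
\begin{quote}
There \emph{exists} a plan $\sigma$ such that $T$ \emph{proves} that $\sigma$ guarantees $\phi$ given $\psi$.
\end{quote}

For ``knowing that'', the corresponding question was settled by Solovay \cite{Solovay76}. The always provable principles of provability form the G\"odel--L\"ob logic $\GL$, and the always true ones are obtained by adding reflection. Our reading, however, quantifies into the provability predicate, and quantified provability logic is $\Pi_2$-complete by Vardanyan's theorem \cite{Vardanyan86}. Its one-variable fragment \cite{AD90} and its strictly positive fragment \cite{BJ23} are decidable, but we need negation as well as variables for plans, initial states and outcomes.

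The closest relatives of our systems are the interpretability logics \cite{Visser90,Berarducci90,Shavrukov88} and the logics of $\Sigma_1$-interpolability and of the arithmetical hierarchy \cite{Ignatiev93,Dzhaparidze94}. Their modalities also hide an existential quantifier in front of provability. Indeed, Wang's axioms \ax{EMP}, \ax{COMPKh} and \ax{4KU} have the shape of the interpretability principles J1, J2 and P. Those logics concern sentences rather than properties of states, and interpretability allows unrestricted reasoning by cases, which knowing how does not.

Our results are the following. Throughout, $T$ is recursively enumerable. It is assumed $\Sigma_1$-sound for results on provable principles, and sound for results on true principles.
\begin{itemize}
\item A system $\GKH$ axiomatizes the principles provable in all arithmetically described ability maps. It remains complete when the actions are the primitive recursive programs. When the actions are \emph{all} programs, exactly one more schema is needed, giving $\WKH$. Adding $\U\phi\to\phi$ gives the true principles (Theorem~\ref{thm.main}). In these results the set of states ranges over all nonempty definable sets.
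\item The four logics are PSPACE-complete (Theorem~\ref{thm.pspace}). For formulas without nested $\Kh$, the true principles are exactly the theorems of $\SKH$ (Theorem~\ref{thm.flat}).
\item If every number is a state, further principles appear. The provable principles and the true principles are still decidable and independent of $T$. This holds in a larger language, which also expresses provable partial correctness, provable semi-decidability and provable many-one reducibility (Theorem~\ref{thm.spec}). We do not give a finite axiomatization for this case.
\end{itemize}
We consider a single agent, and we place no bound on the length of her proofs.

\subsection{Basic ideas behind the axioms and the proofs}
\begin{example}
Let the states be the natural numbers, and let $q$ hold only at $0$. The only executable action $a$ leads from $s$ to $0$, unless $s$ codes a $T$-proof of a contradiction, in which case $a$ is blocked. If $T$ is consistent, the plan $a$ guarantees $q$ from every state. By G\"odel's second theorem the agent cannot prove this of any plan, so she does not know how to achieve $q$.
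\end{example}

It is shown in \cite{Wang15} that $\SKH$ proves $\Kh(\Kh(p,q)\land p,q)$: I know how to get from $p$ to $q$, given that I know how. On our reading this is an act of self-trust. If the agent proves that $\sigma$ works provided that \emph{some} plan provably works, then she proves that $\sigma$ works provided that $\sigma$ provably works. By L\"ob's theorem she proves that $\sigma$ works. So Wang's theorem becomes the antecedent of our main axiom:
$$\Kh(\Kh(p,q)\land p,q)\to\Kh(p,q).$$

\begin{example}
The doctor of \cite{Wang15} has a treatment for each of two causes of a symptom, but no treatment for the symptom. Suppose now that each cause is a fact which, if true, will eventually be confirmed by a search for a proof. Then she has a program for the symptom: conduct both searches, wait until one succeeds, and apply the corresponding treatment. Our axiom \ax{WAIT} expresses this restricted reasoning by cases.
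\end{example}

For completeness we must show that the agent has no other way to obtain know-how. This is not obvious, since a program may inspect other programs, search for proofs and use the recursion theorem. Following Solovay, we define a process that watches the proofs of $T$ and changes its state finitely often, and we define the map from its final state. Our process reacts to a proof that a plan works by \emph{running the plan}. While it waits, it arranges that divergence would be a failure. If the plan halts, it recolours the map so that the output is a failure. The second move resembles the sideways moves in the constructions of Berarducci and Shavrukov \cite{Berarducci90,Shavrukov88}.

Section~2 gives the semantics, the proof systems and their completeness. Section~3 treats programs on all numbers, and Section~4 lists some open questions.

\section{The logic}
\begin{definition}
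The language $\LKh$ over a countable set of proposition letters is given by
$$\phi::=\top\mid p\mid\neg\phi\mid(\phi\land\phi)\mid\Kh(\phi,\phi).$$
We write $\U\phi$ for $\Kh(\neg\phi,\bot)$. A formula is \emph{global} if it is a Boolean combination of $\top$ and $\Kh$-formulas. It is \emph{positive} if it is built from $\Kh$-formulas by $\land$ and $\lor$.
\end{definition}

In a labelled transition system, a plan $\sigma=a_1\dots a_n$ \emph{guarantees $\beta$ given $\alpha$} if two conditions hold for every $\alpha$-state $s$. First, each path from $s$ labelled $a_1\dots a_l$ with $l<n$ can be continued by $a_{l+1}$. Second, each path from $s$ labelled $\sigma$ ends in a $\beta$-state. This is the condition used in \cite{Wang15}.

Let $T$ be a recursively enumerable extension of $\PA$ in the language of arithmetic. Fix a primitive recursive axiomatization of $T$ that, provably in $\PA$, includes the axioms of $\PA$. Let $\Box$ be the standard provability predicate of $T$, where free variables under $\Box$ are replaced by their numerals. We use the derivability conditions, provable $\Sigma_1$-completeness, and L\"ob's theorem and its formalization, all with parameters \cite{Boolos93}.

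\begin{definition}
A \emph{described map} $\M$ consists of arithmetical formulas $S(s)$, $R(a,s,t)$ and $p^\M(s)$, one for each letter $p$, such that $\PA\vdash\exists s\,S(s)$. Its states are the numbers satisfying $S$. Its actions are all numbers, and there is an $a$-transition from $s$ to $t$ if $S(s)\land S(t)\land R(a,s,t)$.

It is a \emph{program map} if $R(a,s,t)$ says that the $a$-th program halts on input $s$ with output $t$. It is a \emph{loop map} if $R$ says the same for a standard enumeration of the primitive recursive programs.
\end{definition}

Let $\Gu(\sigma;\alpha,\beta)$ be the arithmetical formula saying that the plan coded by $\sigma$ guarantees $\beta$ given $\alpha$ in $\M$.

\begin{definition}[Semantics of $\LKh$]
The translation $\phi^\M(s)$ commutes with the Boolean connectives, and
$$\Kh(\psi,\phi)^\M\;:=\;\exists\sigma\,\Box\,\Gu(\sigma;\psi^\M,\phi^\M).$$
We say that $\phi$ is \emph{provable in} $\M$ if $T\vdash\forall s(S(s)\to\phi^\M(s))$, and \emph{true in} $\M$ if this sentence holds in the standard model.
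\end{definition}

Note that $\Kh(\psi,\phi)^\M$ is a $\Sigma_1$ sentence. Also, $\PA$ proves that a plan guarantees $\bot$ given $\alpha$ iff there is no $\alpha$-state. Hence $(\U\phi)^\M$ is equivalent in $\PA$ to $\Box\forall s(S(s)\to\phi^\M(s))$.

We consider the following schemata, with the rules of modus ponens and \ax{NECU} (from $\phi$ infer $\U\phi$).
\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l}
\multicolumn{3}{c}{System $\GKH$}\\[2pt]
\ax{TAUT}& propositional tautologies\\
\ax{DISTU}& $\U\psi\land\U(\psi\to\phi)\to\U\phi$\\
\ax{COMPKh}& $\Kh(\psi,\chi)\land\Kh(\chi,\phi)\to\Kh(\psi,\phi)$\\
\ax{EMP}& $\U(\psi\to\phi)\to\Kh(\psi,\phi)$\\
\ax{4KU}& $\Kh(\psi,\phi)\to\U\Kh(\psi,\phi)$\\
\ax{FRAME}& $\Kh(\psi,\phi)\to\Kh(\psi\land\gamma,\phi\land\gamma)$& $\gamma$ global\\
\ax{LOB}& $\Kh(\Kh(\psi,\phi)\land\psi,\phi)\to\Kh(\psi,\phi)$\\[6pt]
\multicolumn{3}{c}{System $\WKH$: $\GKH$ together with}\\[2pt]
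\ax{WAIT}& $\Kh(\psi\land\kappa_1,\phi)\land\Kh(\psi\land\kappa_2,\phi)\to\Kh(\psi\land(\kappa_1\lor\kappa_2),\phi)$& $\kappa_1,\kappa_2$ positive
\end{tabular}
\end{center}
Below, $\Lg$ stands for either system. We write $\Lg^\omega$ for the closure under modus ponens of the theorems of $\Lg$ and the schema \ax{TU}: $\U\phi\to\phi$. Wang's $\SKH$ consists of the first five schemata, \ax{TU}, and \ax{5KU}: $\neg\Kh(\psi,\phi)\to\U\neg\Kh(\psi,\phi)$, with both rules. As in \cite{Wang15}, \ax{EMP} and \ax{COMPKh} yield
$$\ax{WSKh}:\quad\U(\psi\to\psi')\land\U(\phi'\to\phi)\land\Kh(\psi',\phi')\to\Kh(\psi,\phi).$$

\begin{proposition}\label{prop.sound}
The theorems of $\GKH$ are provable in every described map, and those of $\WKH$ in every program map. The proofs can be given in $\PA$. If $T$ is sound, the theorems of $\GKH^\omega$ and $\WKH^\omega$ are true in the respective maps.
\end{proposition}
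\begin{proof}
\ax{DISTU} and \ax{NECU} follow from the meaning of $\U$, and \ax{4KU} from provable $\Sigma_1$-completeness. For \ax{EMP} take the empty plan, and for \ax{COMPKh} concatenate the two plans. For \ax{FRAME} keep the same plan, since $\gamma^\M$ is a sentence.

For \ax{LOB}, let $C(\sigma)$ be any formula and let $K$ be $\exists\sigma\Box C(\sigma)$. Then $\PA$ proves $\Box(\Box C(\sigma)\to K)$. So formalized L\"ob's theorem gives
\begin{equation}\label{eq.lob}
\PA\vdash\forall\sigma\,\bigl(\Box(K\to C(\sigma))\to\Box C(\sigma)\bigr).
\end{equation}
Take $C(\sigma)=\Gu(\sigma;\psi^\M,\phi^\M)$, and note that $\Gu(\sigma;K\land\psi^\M,\phi^\M)$ is equivalent to $K\to C(\sigma)$.

For \ax{WAIT}, each $\kappa_i^\M$ is equivalent in $\PA$ to a $\Sigma_1$ sentence. From plans $\sigma_1,\sigma_2$ witnessing the premises, form the program that searches for the least witness to one of these two sentences, and then runs the programs of the corresponding $\sigma_i$ in turn. Provably, on a state satisfying $(\psi\land(\kappa_1\lor\kappa_2))^\M$ the search ends with a true $\kappa_i^\M$, and so the program halts in a $\phi^\M$-state.

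Finally, \ax{TU} is true when $T$ is sound.
\end{proof}

\begin{remark}
With goal $\bot$, \ax{LOB} yields L\"ob's axiom $\U(\U\phi\to\phi)\to\U\phi$. So adding \ax{5KU} to $\GKH$ yields $\U\bot$. The same happens with the principle \ax{POSTKh} of \cite{Wang15},
$$\Kh(\chi,\Kh(\psi,\phi)\land\psi)\to\Kh(\chi,\phi),$$
by which it suffices to reach a state where one knows how to go on. Indeed, for $\chi=\Kh(\psi,\phi)\land\psi$ it gives the antecedent of \ax{LOB} for all $\psi$ and $\phi$. This is a form of the ``L\"obian obstacle'' to relying on one's successors \cite{YH13}.
\end{remark}

We turn to completeness. Fix a formula $\xi$, and let $K_i=\Kh(A_i,B_i)$, for $i\in I=\{1,\dots,k\}$, be its $\Kh$-subformulas. We may assume $k\geq1$ by conjoining $\U\top$. A \emph{valuation} $v$ assigns truth values to the letters of $\xi$. A \emph{profile} is a set $w\subseteq I$, regarded as an assignment to the $K_i$. For a Boolean combination $\chi$ of these letters and the $K_i$, write $(v,w)\vDash\chi$ for propositional truth. Let $\hat v$ and $\hat w$ be the conjunctions of literals describing $v$ and $w$.

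A \emph{cell} is a pair $c=(y,V)$ of a profile and a nonempty set of valuations. Put $\sem{\chi}_c=\{v\in V\mid(v,y)\vDash\chi\}$. The cell \emph{admits} $w$ if $\sem{A_i}_c\neq\emptyset$ implies $\sem{B_i}_c\neq\emptyset$ for all $i\in w$.

As in \cite{Wang15,Areces26}, a word $\tau=i_1\dots i_n\in I^*$ represents an attempt to obtain $K_j$ by chaining known plans. Its \emph{links}, numbered $0,\dots,n$, are
$$(A_j,A_{i_1}),\ (B_{i_1},A_{i_2}),\ \dots,\ (B_{i_n},B_j).$$
The empty word $\epsilon$ has the single link $(A_j,B_j)$. Relative to $w$ and $j$, a cell $c$ \emph{defeats} $\tau$ if $\sem{A_j}_c\neq\emptyset$ and, in addition, either $\tau\notin w^*$ or $\sem{\chi}_c\not\subseteq\sem{\chi'}_c$ for some link $(\chi,\chi')$.

\begin{definition}\label{def.viable}
We define \emph{$\Lg$-viable} profiles by downward recursion on inclusion. Let $\N(w)$ be the set of cells $(y,V)$ admitting $w$ such that $y\supsetneq w$ and $y$ is $\Lg$-viable. Then $w$ is $\Lg$-viable if the following holds for each $j\notin w$.
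\begin{itemize}
\item For $\Lg=\GKH$: every word is defeated by some cell in $\N(w)$.
\item For $\Lg=\WKH$: there is $c=(x,V)\in\N(w)$ with $\sem{A_j}_c\neq\emptyset$ such that every word is defeated by some $(y,V')\in\N(w)$ with $y\supseteq x$.
\end{itemize}
In particular, $I$ is viable.
\end{definition}

\begin{proposition}\label{prop.modal}
Let $\Gamma$ be a maximal $\Lg$-consistent set containing $\hat v_0\land\hat w$. Then $w$ is $\Lg$-viable. If $\Gamma$ contains all instances of \ax{TU}, then some cell $(w,V)$ with $v_0\in V$ admits $w$.
\end{proposition}
\begin{proof}
We use downward induction on $w$, for all $\Gamma$ at once. For each profile $y$ put
$$V_y=\{v\mid\U\neg(\hat v\land\hat y)\notin\Gamma\},\qquad c_y=(y,V_y).$$
We need three facts.

(a) \emph{If $(v,y)\vDash\chi$ whenever $v\in V_y$, then $\U\chi\in\Gamma$.} Indeed, $\chi$ follows propositionally from the formulas $\neg(\hat v\land\hat y)$ with $v\notin V_y$, and $\U$ is normal.

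(b) \emph{If $V_y\neq\emptyset$, then $\hat y$ is consistent, $y\supseteq w$, and $c_y$ admits $w$.} The first two claims follow from \ax{NECU} and \ax{4KU} respectively. Suppose that $i\in w$, $v\in\sem{A_i}_{c_y}$ and $\sem{B_i}_{c_y}=\emptyset$. Then $\Gamma$ contains $\Kh(A_i\land\hat y,B_i\land\hat y)$ by \ax{FRAME}, and $\U(B_i\land\hat y\to\bot)$ by (a). Since $\hat v\land\hat y$ implies $A_i\land\hat y$, \ax{WSKh} gives $\U\neg(\hat v\land\hat y)\in\Gamma$. This contradicts $v\in V_y$.

Fix $j\notin w$, and let $Y=\{y\mid j\in y\text{ and }\sem{A_j}_{c_y}\neq\emptyset\}$. By (b) and the induction hypothesis, $c_y\in\N(w)$ for every $y\in Y$. For $Z\subseteq Y$ let $\delta_Z=\bigvee_{y\in Z}\hat y$.

(c) \emph{If $Z\neq\emptyset$ and some word $\tau$ is defeated by no $c_y$ with $y\in Z$, then $\Kh(A_j\land\delta_Z,B_j)\in\Gamma$.} Such a word lies in $w^*$. For each of its letters $i$, \ax{FRAME} gives $\Kh(A_i\land\delta_Z,B_i\land\delta_Z)\in\Gamma$. For each of its links $(\chi,\chi')$, (a) and \ax{EMP} give $\Kh(\chi\land\delta_Z,\chi'\land\delta_Z)\in\Gamma$. Now apply \ax{COMPKh} and \ax{WSKh}.

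Suppose that the condition of Definition~\ref{def.viable} fails for $j$. We show that $\Kh(K_j\land A_j,B_j)\in\Gamma$. Then \ax{LOB} gives $K_j\in\Gamma$, contradicting $j\notin w$. If $Y=\emptyset$, the claim follows from (a) and \ax{EMP}. Assume $Y\neq\emptyset$.
\begin{itemize}
\item For $\GKH$, (c) applies to $Z=Y$. By (a), $\U(K_j\land A_j\to A_j\land\delta_Y)\in\Gamma$, and \ax{WSKh} gives the claim.
\item For $\WKH$, let $x\in Y$ and $\kappa_x=\bigwedge_{i\in x}K_i$. Since $c_x$ does not witness the condition, (c) applies to $Z=\{y\in Y\mid y\supseteq x\}$. By (a), $\U(A_j\land\kappa_x\to A_j\land\delta_Z)\in\Gamma$, so $\Kh(A_j\land\kappa_x,B_j)\in\Gamma$. Repeated use of \ax{WAIT} gives $\Kh(A_j\land\bigvee_{x\in Y}\kappa_x,B_j)\in\Gamma$. By (a), $\U(K_j\land A_j\to A_j\land\bigvee_{x\in Y}\kappa_x)\in\Gamma$, and \ax{WSKh} gives the claim.
\end{itemize}
Finally, if $\Gamma$ contains \ax{TU} then $v_0\in V_w$, and $c_w$ admits $w$ by (b).
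\end{proof}

Next we realize viable profiles in arithmetic. Identify numbers with words over $I$, by letting $0$ be $\epsilon$ and $k\tau+i$ be $\tau i$. Let $e_i$ be a primitive recursive program for $\tau\mapsto\tau i$, which we also regard as a one-step plan.

Let $c=(y,V)$ admit $u$. A \emph{$u$-colouring over $c$} is a partial function $f:I^*\to V$ such that:
\begin{itemize}
\item $f(\epsilon)$ is defined;
\item $f(\tau i)$ is defined iff $i\in u$ and $f(\tau)$ is defined and lies in $\sem{A_i}_c$;
\item if $f(\tau i)$ is defined, it lies in $\sem{B_i}_c$.
\end{itemize}
Since $c$ admits $u$, such a function can be built from the root by making arbitrary permitted choices. We always make the least permitted choice, except at the root and at one other word. So our colourings have finite descriptions.

\begin{proposition}\label{prop.defeat}
Suppose that $c$ admits $u$, and defeats $\tau$ relative to $u$ and $j$. Then there is a $u$-colouring $f$ over $c$ such that $f(\epsilon)\in\sem{A_j}_c$, and $f(\tau)$ is undefined or outside $\sem{B_j}_c$.
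\end{proposition}
\begin{proof}
If $\tau\notin u^*$, any colouring with $f(\epsilon)\in\sem{A_j}_c$ will do. Otherwise some link $(\chi,\chi')$, say number $l$, has a valuation $v\in\sem{\chi}_c\setminus\sem{\chi'}_c$. Colour the root within $\sem{A_j}_c$, and give the colour $v$ to the prefix of $\tau$ of length $l$ if that prefix is coloured at all. This is a permitted choice. If $l<|\tau|$ then no longer prefix of $\tau$ is coloured, and if $l=|\tau|$ then $v\notin\sem{B_j}_c$.
\end{proof}

A \emph{configuration} consists of a profile $u$, a cell $c=(y,V)$ admitting $u$ with $y\supseteq u$ viable, a $u$-colouring over $c$, and possibly a \emph{pending} pair $(\sigma,j)$. Intuitively, $y$ lists the know-how that the agent is allowed to have, and $u$ lists the programs $e_i$ that really work.

We shall define a computable sequence of configurations, the \emph{run}, which is eventually constant. Write $u_\infty$ and $y_\infty$ for the final values of $u$ and $y$. Let $S(s)$ say that the final colouring is defined at $s$. Let $\chi^\circ(s)$ say that $s$ has a final colour $v$ with $(v,y_\infty)\vDash\chi$. Put
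$$C_i^\circ(\sigma):=\Gu(\sigma;A_i^\circ,B_i^\circ).$$
The map $\M$ has this $S$ and $p^\M=p^\circ$, with letters outside $\xi$ false. It is a loop map if $\Lg=\GKH$, and a program map if $\Lg=\WKH$. As in Solovay's proof, the diagonal lemma lets the definition of the run mention the G\"odel numbers of the formulas $C_i^\circ$. Write $\sigma(0)$ for the result of applying the programs of $\sigma$ in turn to $0$.

\begin{definition}\label{def.run}
The run starts in a given configuration with nothing pending. At stage $n$, let the current profiles be $u$ and $y$.
\begin{description}
\item[Jump.] Suppose that, for some $\sigma\leq n$ and $j\notin y$, there is a $T$-proof of $C_j^\circ(\sigma)$ with code at most $n$. The least such pair $(\sigma,j)$ is the \emph{cause} of the jump. The new value of $u$ is $y$.
\begin{itemize}
\item For $\GKH$, compute $\tau=\sigma(0)$. Move to a cell in $\N(y)$ that defeats $\tau$ relative to $y$ and $j$, with the colouring of Proposition~\ref{prop.defeat}.
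\item For $\WKH$, move to the cell $c\in\N(y)$ that Definition~\ref{def.viable} provides for $j$, with a colouring $f$ such that $f(\epsilon)\in\sem{A_j}_c$. Make $(\sigma,j)$ the pending pair.
\end{itemize}
\item[Strike.] Suppose that there is no jump, that $(\sigma,j)$ is pending, and that $\sigma(0)$ halts within $n$ steps with result $\tau$. Keep $u$. Move to a cell $(y',V')\in\N(u)$ with $y'\supseteq y$ that defeats $\tau$ relative to $u$ and $j$, with the colouring of Proposition~\ref{prop.defeat}. Nothing is pending afterwards.
\end{description}
In all other cases the configuration is unchanged.
\end{definition}

The required cells exist by viability. Whether a cell defeats $\tau$ depends only on the first letter, the last letter and the set of adjacent pairs of $\tau$. So the choices can be made by a fixed finite automaton, whose correctness $\PA$ verifies. Moreover, $\PA$ proves that all primitive recursive programs halt. Hence $\PA$ proves that the run is total. It also proves the following.
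\begin{description}
\item[(H1)] Jumps occur exactly under the condition in Definition~\ref{def.run}. A jump replaces $(u,y)$ by $(y,x)$ for some $x\supsetneq y$. The only other changes to $u$, $y$ and the colouring are strikes, at most one after each jump. A strike keeps $u$ and does not shrink $y$. Thus there are at most $k$ jumps, and the final values exist.
\item[(H2)] If $i\in u_\infty$, then $C_i^\circ(e_i)$.
\item[(H3)] If $(\sigma,j)$ is the cause of the last jump, then $\neg C_j^\circ(\sigma)$.
\end{description}
Here (H2) follows from the definition of a colouring. For (H3), note that $0$ is an $A_j^\circ$-state. If $(\sigma,j)$ is pending forever, then $\sigma(0)$ diverges. Otherwise $\sigma(0)$ is not a $B_j^\circ$-state, by Proposition~\ref{prop.defeat}. In both cases $\sigma$ fails at $0$.

Let $w$ be the initial value of $y$. Let $\lambda$ be the sentence ``$w\subseteq u_\infty$'', and let $J$ be the $\Sigma_1$ sentence ``the run jumps at least once''. By (H1), $\PA\vdash J\to\lambda$. The next two lemmas use only (H1)--(H3), so we can use them again in Section~3.

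\begin{lemma}[Truth lemma]\label{lem.truth}
$\PA$ proves the following.
\begin{enumerate}
\item If the run jumps at stage $n$, then $\Box$(the run jumps at a stage after $n$).
\item $\Box\lambda\to\forall s\bigl(S(s)\to(\chi^\M(s)\lra\chi^\circ(s))\bigr)$, for each subformula $\chi$ of $\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Reason in $\PA$, and let $(\sigma,j)$ be the cause of the jump. Then $\Box C_j^\circ(\sigma)$. By $\Sigma_1$-completeness, $T$ proves that the run jumps at stage $n$ with this cause. Since $T$ proves (H3), it proves that this jump is not the last.

2. We first show that
\begin{equation}\label{eq.profile}
\PA\vdash\Box\lambda\to\bigl(i\in y_\infty\lra\exists\sigma\,\Box C_i^\circ(\sigma)\bigr).
\end{equation}
Reason in $\PA+\Box\lambda$. If $i\notin y_\infty$, then no $C_i^\circ(\sigma)$ has a proof, since otherwise the run would jump again.

Let $i\in y_\infty$. By (H2) it suffices to show $\Box(i\in u_\infty)$. If the run never jumps, then $i\in w$, and we use $\Box\lambda$. Otherwise let $n$ be the stage of the last jump, and let $m>n$ be a stage at whose start $y$ has its final value. By $\Sigma_1$-completeness, $T$ proves that there is no jump strictly between $n$ and $m$, and that $i\in y$ at the start of stage $m$. By item 1, $T$ then proves that there is a jump at or after stage $m$. That jump puts $i$ into $u$, where it stays. This proves (\ref{eq.profile}).

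Now use induction on $\chi$. Only the case $\chi=K_i$ needs an argument. Write $K_i^\M$ as $\exists\sigma\Box C_i^\M(\sigma)$. The induction hypothesis gives $\PA\vdash\Box\lambda\to\forall\sigma(C_i^\M(\sigma)\lra C_i^\circ(\sigma))$. As $\Box\lambda$ implies $\Box\Box\lambda$, we obtain $\PA\vdash\Box\lambda\to\forall\sigma\,\Box(C_i^\M(\sigma)\lra C_i^\circ(\sigma))$. The claim follows from (\ref{eq.profile}).
\end{proof}

\begin{lemma}\label{lem.refute}
Let $T$ be $\Sigma_1$-sound, and suppose that $0$ initially has a colour $v$ with $(v,w)\nvDash\xi$. Then $\xi$ is not provable in $\M$. If initially $u=w$, then $\xi$ is not true in $\M$.
\end{lemma}
\begin{proof}
The sentence $J$ is false. Otherwise the last jump would be followed by another, by Lemma~\ref{lem.truth}(1) and $\Sigma_1$-soundness. By Lemma~\ref{lem.truth}(2),
$$\PA\vdash\Box\lambda\land\neg J\to S(0)\land\neg\xi^\M(0).$$
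If $\xi$ were provable in $\M$, then $T\vdash\Box\lambda\to J$, and hence $T\vdash\Box J\to J$. L\"ob's theorem would give $T\vdash J$, contrary to $\Sigma_1$-soundness. If initially $u=w$, then $\PA\vdash\lambda$. So $\Box\lambda\land\neg J$ is true, and $\xi$ fails at the state $0$.
\end{proof}

\begin{theorem}\label{thm.main}
Let $T$ be a $\Sigma_1$-sound recursively enumerable extension of $\PA$, and let $\xi\in\LKh$.
\begin{enumerate}
\item $\GKH\vdash\xi$ iff $\xi$ is provable in all described maps iff $\xi$ is provable in all loop maps.
\item $\WKH\vdash\xi$ iff $\xi$ is provable in all program maps.
\item If $T$ is sound, then 1 and 2 hold for $\GKH^\omega$ and $\WKH^\omega$, with ``true'' in place of ``provable''.
\end{enumerate}
\end{theorem}
\begin{proof}
Soundness is Proposition~\ref{prop.sound}. If $\Lg\nvdash\xi$, extend $\neg\xi$ to a maximal consistent set. Proposition~\ref{prop.modal} gives a viable $w$ and a valuation $v$ with $(v,w)\nvDash\xi$. Start the run with $u=\emptyset$ and the cell $(w,\{v\})$, and apply Lemma~\ref{lem.refute}.

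If $\Lg^\omega\nvdash\xi$, the maximal consistent set can be chosen to contain \ax{TU}. We then also get a cell $(w,V)$ admitting $w$ with $v\in V$. Start the run with $u=w$, this cell, and root colour $v$, and apply Lemma~\ref{lem.refute}.
\end{proof}

Taking $T=\PA$, this proof and Proposition~\ref{prop.sound} also give a finite criterion for derivability.

\begin{corollary}\label{cor.crit}
$\Lg\nvdash\xi$ iff $(v,w)\nvDash\xi$ for some $v$ and some $\Lg$-viable $w$. The same holds for $\Lg^\omega$, with the additional requirement that $v\in V$ for a cell $(w,V)$ admitting $w$.
\end{corollary}

\begin{example}
\ax{WAIT} is not derivable in $\GKH$. Let $K_1=\Kh(r_1,\bot)$, $K_2=\Kh(r_2,\bot)$, $K_3=\Kh(K_1,q)$, $K_4=\Kh(K_2,q)$ and $K_5=\Kh(K_1\lor K_2,q)$. Let $V$ be the set of all valuations. When $B_j=\bot$, any cell $c$ that admits $w$ and has $\sem{A_j}_c\neq\emptyset$ defeats every word. So for $j=1,2$ the profile $I\setminus\{j\}$ is viable, using the cell with profile $I$ whose only valuation makes just $r_j$ and $q$ true.

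Now consider $w=\{3,4\}$. For $j=1,2$ use $(I,V)$. For $j=5$, the cell $(I\setminus\{1\},V)$ defeats the words beginning with $3$, and $(I\setminus\{2\},V)$ defeats all other words. So $w$ is viable, and $\GKH\nvdash K_3\land K_4\to K_5$.
\end{example}

\begin{theorem}\label{thm.pspace}
$\GKH$, $\WKH$, $\GKH^\omega$ and $\WKH^\omega$ are PSPACE-complete.
\end{theorem}
\begin{proof}
Enlarging the set $V$ in a cell preserves defeat. So for each $w$ and $y$ we only need the largest $V$ such that $(y,V)$ admits $w$. It is found as follows. For $D\subseteq w$, let $V_D$ consist of the $v$ such that $(v,y)\nvDash A_i$ for all $i\in D$. Start with $D=\emptyset$, and keep adding any $i\in w$ such that $(v,y)\nvDash B_i$ for all $v\in V_D$. Every admitting set stays inside $V_D$, and the final $V_D$ admits $w$ unless it is empty. Only $D$ has to be stored.

Given a family of cells, discard those in which $A_j$ is empty. If any remain, there is an undefeated word iff there is a path from a source to a target in a graph on $w$ and these two extra vertices. The edges are the links whose inclusion holds in all remaining cells. This graph can be computed by visiting the cells one at a time. Thus viability is decided by a recursion of depth at most $k+1$, with polynomial space per call. Corollary~\ref{cor.crit} gives the upper bound.

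For hardness, write $\U$ for the box of $\GL$, which is PSPACE-complete \cite{CZ97}. Every theorem of $\GL$ is a theorem of $\Lg$. Conversely, suppose that $\Lg$ proves a formula in the language of $\GL$. By Proposition~\ref{prop.sound} for $T=\PA$, all its arithmetical instances are provable in $\PA$. So it belongs to $\GL$ by Solovay's theorem. Finally, $\Lg\vdash\xi$ iff $\Lg^\omega\vdash\U\xi$, by Theorem~\ref{thm.main}.
\end{proof}

The next result shows that the true logics differ from Wang's only when the agent reasons about her own know-how.

\begin{theorem}\label{thm.flat}
If $\xi$ has no nested occurrences of $\Kh$, then $\SKH\vdash\xi$ iff $\GKH^\omega\vdash\xi$ iff $\WKH^\omega\vdash\xi$.
\end{theorem}
\begin{proof}
By \cite{Wang15}, $\SKH\vdash\xi$ iff $\xi$ holds in all ability maps under the original semantics. For unnested $\xi$, the sets $\sem{A_i}_{(y,V)}$ and $\sem{B_i}_{(y,V)}$ do not depend on $y$.

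Suppose that $\xi$ fails in an ability map. Let $w$ be its profile and $V$ the set of valuations occurring in it. Then $(w,V)$ and $(I,V)$ admit $w$. For $j\notin w$, the cell $(I,V)$ defeats every word, since an undefeated word would give a plan for $K_j$ by composition. So $w$ is viable in both senses, and Corollary~\ref{cor.crit} gives $\Lg^\omega\nvdash\xi$.

Conversely, take $v$, $w$ and $V$ as in Corollary~\ref{cor.crit}, with $V$ the largest set admitting $w$. Build an ability map with states $V$ and actions $I$. Interpret $i\in w$ by $\sem{A_i}\times\sem{B_i}$, and the other actions by the empty relation. Then $K_i$ holds for $i\in w$. For $j\notin w$, viability and the maximality of $V$ show that $(w,V)$ defeats every word, and in particular $\sem{A_j}\neq\emptyset$. But a successful plan from $\sem{A_j}$ lies in $w^*$ and reaches exactly $\sem{B_i}$ after each letter $i$, so all its links hold. Hence $K_j$ fails, and $\xi$ fails at $v$.
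\end{proof}

\section{Knowing how to compute}
So far a program may fail by returning a number that is not a state. If every number is a state, the agent can do more. For positive $\kappa$, the formula
$$\Kh(\neg\kappa,q)\to\Kh(\top,q\lor\kappa)$$
becomes provable: run the given plan in parallel with a search for a witness to $\kappa$, and return $0$ if the search ends first. This formula is not a theorem of $\WKH$. To see this, let $K_1=\kappa=\Kh(\top,\bot)$, and let $K_2$ and $K_3$ be the antecedent and the consequent. The cells with all valuations and with profiles $\{2,3\}$ and $I$ show that $\{2\}$ is viable.

We now decide the logic of this setting. The method works for a larger language.

\begin{definition}
The language $\LSp$ has formulas $\phi$ and specifications $\theta$:
$$\phi::=\top\mid p\mid\neg\phi\mid(\phi\land\phi)\mid\Kh\,\theta\qquad\qquad
\theta::=\phi\mid\out\phi\mid\neg\theta\mid(\theta\land\theta).$$
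A \emph{realization} $\M$ assigns an arithmetical formula $p^\M(s)$ to each letter. In $\theta^\M(e,s)$, a formula $\phi$ is translated as $\phi^\M(s)$, and $\out\phi$ as ``program $e$ halts on $s$ with an output satisfying $\phi^\M$''. We put
$$(\Kh\,\theta)^\M:=\exists e\,\Box\,\forall s\,\theta^\M(e,s).$$
A formula $\xi$ is \emph{always provable} (\emph{always true}) if $\forall s\,\xi^\M(s)$ is provable in $T$ (true) for every $\M$.
\end{definition}

Thus $\Kh(\psi\to\out\phi)$ is $\Kh(\psi,\phi)$ on program maps in which every number is a state. Partial correctness is specified by $\psi\to\neg\out\neg\phi$, and this can be conjoined with a separate termination requirement. The formula $\Kh(p\lra\out\top)$ says that the agent knows how to semi-decide $p$. The formula $\Kh(\out\top\land(p\lra\out q))$ says that she knows how to reduce $p$ to $q$.

The new difficulty is that halting carries information. Once a program has halted, every later colouring must respect this. So we have to keep track of the computations that have already been completed.

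Fix $\xi$, with $\Kh$-subformulas $K_i=\Kh\,\theta_i$ for $i\in I=\{1,\dots,k\}$. Write $y\vDash\theta(v,v')$ if $\theta$ is true under the profile $y$ when the input has valuation $v$ and the output has valuation $v'$. We allow $v'=\und$, meaning that there is no output.

A \emph{node} is a pair $m=(r,\tau)$ with $r\in\{0\}\cup I$ and $\tau\in I^*$. Its depth is $|\tau|$, and its children are $mi=(r,\tau i)$. The \emph{roots} are $o_r=(r,\epsilon)$. A \emph{forest} is a set of nodes that contains $o_0$ and is closed under parents. It is \emph{over $w$} if its letters lie in $w$ and its roots $o_r$ have $r\in\{0\}\cup w$.

A \emph{$(w,y)$-colouring} $E$ assigns a valuation or $\und$ to each node, subject to two conditions:
\begin{itemize}
\item its \emph{support} $\{m\mid E(m)\neq\und\}$ is a forest with letters in $w$;
\item $y\vDash\theta_i(E(m),E(mi))$ for all $i\in w$ and all $m$ in the support.
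\end{itemize}
It \emph{covers} a forest $F$ if its support includes $F$ and has the same roots.

\begin{definition}\label{def.tenable}
We define \emph{tenable} pairs $(w,F)$, where $F$ is a finite forest over $w$, by downward recursion on $w$. Call a $(w,y)$-colouring \emph{stable} if $(y,F')$ is tenable for every finite forest $F'$ in its support.

The pair $(w,F)$ is tenable if for each $j\notin w$ there are $x\supseteq w\cup\{j\}$ and a stable $(w,x)$-colouring $E$ covering $F^+=F\cup\{o_j\}$ such that:
\begin{enumerate}
\item[(i)] $x\nvDash\theta_j(E(o_j),\und)$;
\item[(ii)] for every finite forest $F'\supseteq F^+$ in the support of $E$ and every $m\in F'$, there are $y\supseteq x$ and a stable $(w,y)$-colouring $E'$ covering $F'$ with $y\nvDash\theta_j(E'(o_j),E'(m))$.
\end{enumerate}
\end{definition}

Here $o_j$ stands for a fresh input. Condition (i) says that diverging on this input is a failure. Condition (ii) says that every output can be turned into a failure.

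Given $\M$, the \emph{actual profile} is the set of $i$ such that $K_i^\M$ holds. For such $i$, let $\pi_i$ be the program in the least pair of a proof and a program witnessing $K_i^\M$. Given numbers $s_r$ for the roots, the \emph{value} of the node $(r,i_1\dots i_l)$ is $\pi_{i_l}(\cdots\pi_{i_1}(s_r)\cdots)$, if this is defined. A finite forest is \emph{realized} if all its nodes have values for some choice of the $s_r$.

\begin{proposition}\label{prop.untenable}
If $(w,F)$ is not tenable, then for every $\M$, $\PA$ refutes ``the actual profile is $w$ and $F$ is realized''.
\end{proposition}
\begin{proof}
We use downward induction on $w$. Let $j\notin w$ witness the failure of tenability. Consider triples $(x,F',m)$ in which $x\supseteq w\cup\{j\}$, $F'\supseteq F^+$ is a finite forest with the same roots and with letters in $w$, and $m\in F'$. Call such a triple \emph{safe} if there are no $y$ and $E'$ as in (ii). Call a $(w,y)$-colouring \emph{excluded} if its support contains a finite forest $F''$ with $(y,F'')$ untenable. Then the following hold.
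\begin{enumerate}
\item[(A)] Let $x\supseteq w\cup\{j\}$, and let $E$ be a $(w,x)$-colouring covering $F^+$ with $x\nvDash\theta_j(E(o_j),\und)$. Then $E$ is excluded, or its support contains $F'$ for some safe $(x,F',m)$.
\item[(B)] Let $(x,F',m)$ be safe, let $y\supseteq x$, and let $E$ be a $(w,y)$-colouring covering $F'$ with $y\nvDash\theta_j(E(o_j),E(m))$. Then $E$ is excluded.
\end{enumerate}
A \emph{colouring of depth $d$} is defined only on the nodes of depth at most $d$, with the condition on children imposed at depths below $d$. The conclusions of (A) and (B) are witnessed by finite parts of $E$. By K\"onig's lemma there is therefore a $d$, at least the depth of $F$, such that (A) holds for all colourings of depth $d$. There are finitely many safe triples of depth at most $d$; call them \emph{listed}. By K\"onig's lemma again, there is $d'\geq d$ such that (B) holds for all listed triples and all colourings of depth $d'$. These are statements about fixed finite tables, so $\PA$ verifies them.

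Reason in $\PA$. Assume that the actual profile is $w$ and that the numbers $s_r$ realize $F$. Define a program $e$, using these numbers and the $\pi_i$ with $i\in w$. On input $s$ it puts $s_j=s$. It then searches in parallel for a listed triple $(x,F',m)$ such that $K_i^\M$ holds for all $i\in x$ and every node of $F'$ has a value. These are $\Sigma_1$ conditions. If it finds such a triple, it returns the value of $m$.

By $\Sigma_1$-completeness, $T$ proves $K_i^\M$ for $i\in w$, identifies the $\pi_i$, and proves that the $s_r$ realize $F$. By the choice of $\pi_i$, it also proves that $\pi_i$ meets $\theta_i^\M$ on all inputs.

Now reason inside $T$, assuming $K_j^\M$. The actual profile is some $y\supseteq w\cup\{j\}$. Take any input $s$. Consider the nodes of depth at most $d'$ with root in $F^+$ and letters in $w$. Colour those that have a value by the valuation of that value, and colour all other nodes $\und$. This is a $(w,y)$-colouring of depth $d'$ covering $F^+$. Every forest in its support is realized, so by the induction hypothesis it is not excluded. There are two cases.
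\begin{itemize}
\item If $e$ halts on $s$ using $(x,F',m)$, then $x\subseteq y$ and the colouring covers $F'$. So $\theta_j^\M(e,s)$ holds by (B).
\item If $e$ diverges on $s$, then the support contains no $F'$ with $(y,F',m)$ listed. So $\theta_j^\M(e,s)$ holds by (A).
\end{itemize}

Back in $\PA$, we have $\Box(K_j^\M\to\forall s\,\theta_j^\M(e,s))$. By (\ref{eq.lob}), $K_j^\M$ holds. This contradicts $j\notin w$.
\end{proof}

For the converse, the run must compute its colourings, and $\PA$ must prove that it can. We use the theorem of Doner and of Thatcher and Wright \cite{Doner70,TW68}: every formula of the weak monadic second-order logic of the infinite $n$-ary tree (WS, for short) can be effectively translated into an equivalent automaton on finite trees. In particular, truth of WS sentences is decidable. For each fixed formula the equivalence is provable in $\PA$, with finite sets coded by numbers. Indeed, the translation consists of finitely many product, complement, projection and subset constructions, each verified by induction on finite trees. So every WS-definable relation is decidable, provably in $\PA$.

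\begin{proposition}\label{prop.effective}
For each $w$, the tenability of $(w,F)$ is WS-definable, effectively in $\xi$. With this definition, $\PA$ proves that programs for the colourings $E$ and $E'$ of Definition~\ref{def.tenable} can be computed from the finite data on which they depend. The same holds for the existence and choice of a stable $(w,w)$-colouring covering $\{o_0\}$ with a given root colour.
\end{proposition}
\begin{proof}
Regard $(r,\tau)$ as the word $r\tau$ in the $(k+1)$-ary tree. A \emph{piece} assigns valuations or $\und$ to a finite parent-closed set of nodes containing all roots. Pieces and finite forests are thus tuples of finite sets.

Suppose that a requirement on $E$ has the form ``every piece of $E$ satisfies $Q$'', where $Q$ is WS-definable with parameters and is inherited by smaller pieces. Call a piece \emph{extendible} if it extends to a piece satisfying $Q$ on every larger finite domain. This property is WS-definable. An extendible piece has an extendible extension to any one further child. Otherwise, each of the finitely many possible colours of that child would fail on some finite domain, and the original piece would fail on the union of these domains.

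Hence the requirement can be met iff some piece is extendible, which is a WS condition. In that case, going through the nodes breadth first and always taking the least extendible choice computes a colouring that meets it. This computation is provably total and correct in $\PA$.

Now use downward induction on $w$. Being a colouring, covering a given forest, and violating $\theta_j$ at given nodes are requirements of the above form. So is stability for profiles $y\supsetneq w$, by the induction hypothesis. Thus the existence of $E'$ in (ii) is WS-definable in $F'$ and $m$. Consequently (ii) is itself a requirement on $E$ of the above form, and so the existence of $E$ is WS-definable in $F$. The last claim follows in the same way, once tenability for $w$ has been defined.
\end{proof}

\begin{theorem}\label{thm.spec}
The set of always provable $\LSp$-formulas is decidable, and is the same for all $\Sigma_1$-sound recursively enumerable extensions $T$ of $\PA$. The set of always true $\LSp$-formulas is decidable, and is the same for all sound such $T$.
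\end{theorem}
\begin{proof}
We prove the following two equivalences. Their right-hand sides do not mention $T$, and are decidable by Proposition~\ref{prop.effective}.
\begin{enumerate}
\item $\xi$ is not always provable iff $(v,w)\nvDash\xi$ for some $v$ and some tenable $(w,\{o_0\})$.
\item $\xi$ is not always true iff $(E(o_0),w)\nvDash\xi$ for some $w$ and some stable $(w,w)$-colouring $E$ covering $\{o_0\}$.
\end{enumerate}

$\Longrightarrow$: Item 1 follows from Proposition~\ref{prop.untenable}, since $\{o_0\}$ is always realized. For item 2, let $\xi^\M(s_0)$ be false, and let $w$ be the actual profile. Since $T$ is sound, the programs $\pi_i$ really meet their specifications. So colouring the nodes below $o_0$ by the valuations of their values gives a $(w,w)$-colouring. It is stable by Proposition~\ref{prop.untenable}.

$\Longleftarrow$: We build a run as in Section~2. A configuration now has profiles $u\subseteq y$, a program for a stable $(u,y)$-colouring $E$, and possibly a pending pair. It also records which computations have been completed, by means of:
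\begin{itemize}
\item a function $\nu$ assigning a node, its \emph{role}, to each number in a finite initial segment, such that the range $F$ of $\nu$ is a forest over $y$ covered by $E$;
\item finite partial functions $g_i$, for $i\in I$, with $\nu(g_i(s))=\nu(s)i$ whenever $g_i(s)$ is defined.
\end{itemize}
By stability, $(y,F)$ is tenable. The functions $\nu$ and $g_i$ will only grow. The final colour of a number $s$ is $E_\infty(\nu(s))$, where $E_\infty$ is the final colouring. Define $\chi^\circ$ and $p^\M$ from the final colours as before. Let $C_i^\circ(e)$ be $\forall s\,\theta_i^\circ(e,s)$, where $\theta_i^\circ$ is defined like $\theta_i^\M$ with $\chi^\circ$ in place of $\chi^\M$.

Initially $y=w$, only $0$ has a role, namely $o_0$, and the $g_i$ are empty. For item 1, let $u=\emptyset$, and let $E$ have support $\{o_0\}$ and root colour $v$. For item 2, let $u=w$, and choose $E$ with the given root colour by Proposition~\ref{prop.effective}. Stage $n$ proceeds as follows.
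\begin{description}
\item[Jump.] The condition for a jump and its cause $(e,j)$ are as in Definition~\ref{def.run}. Apply the tenability of $(y,F)$ to $j$, obtaining $x$ and a $(y,x)$-colouring. Replace $(u,y)$ by $(y,x)$, and $E$ by this colouring. Give the next unused number $s_j$ the role $o_j$, and make $(e,j)$ the pending pair.
\item[Strike.] Suppose that there is no jump, that $(e,j)$ is pending, and that $e$ halts on $s_j$ within $n$ steps with an output $t$ that already has a role. Apply (ii) to the current forest and the node $\nu(t)$. Replace $y$ and $E$ by the profile and the colouring it provides. Nothing is pending afterwards.
\item[Growth.] In all cases, end the stage as follows. For each $s$ that has a role at this point, and each $i$ such that $E(\nu(s)i)\neq\und$ and $g_i(s)$ is undefined, let $g_i(s)$ be the next unused number, with role $\nu(s)i$. Then give one more number the role $o_0$.
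\end{description}
Each new colouring covers the current forest, and each new root $o_j$ has $j\in y$. So these steps preserve the conditions on configurations. By Proposition~\ref{prop.effective}, $\PA$ proves that the run is total. Every number eventually has a role, and (H1) is immediate.

Let $e_i$ be the program that computes $g_i$ by following the run. Every role lies in the support of $E_\infty$. Together with the growth steps, this shows that $e_i$ halts on $s$ iff $E_\infty(\nu(s)i)\neq\und$, in which case its output has that colour. This gives (H2).

For (H3), let $(e,j)$ cause the last jump. If a strike follows, then $e$ violates $\theta_j^\circ$ on $s_j$ by (ii). If no strike follows, then $e$ diverges on $s_j$, because any output would eventually have a role. It then violates $\theta_j^\circ$ by (i).

These arguments can be carried out in $\PA$. So Lemmas~\ref{lem.truth} and~\ref{lem.refute} apply, with $S(s)$ true of all numbers and with programs in place of plans. They show that $\xi$ is not always provable in case 1, and not always true in case 2.
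\end{proof}

\section{Conclusions and future work}
We have studied ``knowing how'' for an agent who must prove, in a sufficiently sound arithmetical theory, that her plans work. The main points are these.
\begin{itemize}
\item Although the modality quantifies into provability, its logic has a simple axiomatization over arbitrary definable state spaces, and is no harder to decide than $\GL$.
\item Over these state spaces, the true unnested principles are exactly Wang's. The difference lies in self-trust, which is governed by \ax{LOB}.
\item Passing from primitive recursive programs to all programs adds exactly the schema \ax{WAIT}.
\item For programs on all numbers, the logic remains decidable even with arbitrary Boolean input--output specifications.
\end{itemize}

Several questions remain open. We do not know whether the logics of Section~3 have finite axiomatizations, and our use of tree automata gives no elementary bound on their complexity. With several agents, each with her own theory, one could ask when a task can be handed from one to another. It would also be interesting to bound the length of proofs, since our agent still accepts every consequence of her axioms. Finally, one could allow specifications that mention several programs and their compositions, and ask at which point Vardanyan's theorem takes over.

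\begin{thebibliography}{99}
\bibitem{BJ23} de Almeida Borges, A., Joosten, J.J.: An escape from Vardanyan's theorem. Journal of Symbolic Logic 88 (2023). arXiv:2102.13091
\bibitem{Areces26} Areces, C., Barcel\'o, P., Cassano, V., Castro, P.F., Demri, S., Fervari, R.: Satisfiability for knowing how over linear plans is NP-complete. arXiv:2605.19819 (2026)
\bibitem{Areces23} Areces, C., Fervari, R., Saravia, A.R., Vel\'azquez-Quesada, F.R.: Uncertainty-based knowing how logic. arXiv:2304.01022 (2023)
\bibitem{AD90} Artemov, S., Dzhaparidze, G.: Finite Kripke models and predicate logics of provability. Journal of Symbolic Logic 55 (1990)
\bibitem{Berarducci90} Berarducci, A.: The interpretability logic of Peano arithmetic. Journal of Symbolic Logic 55 (1990)
\bibitem{Boolos93} Boolos, G.: The Logic of Provability. Cambridge University Press (1993)
\bibitem{CZ97} Chagrov, A., Zakharyaschev, M.: Modal Logic. Oxford University Press (1997)
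\bibitem{Doner70} Doner, J.: Tree acceptors and some of their applications. Journal of Computer and System Sciences 4 (1970)
\bibitem{Dzhaparidze94} Dzhaparidze, G.: The logic of arithmetical hierarchy. Annals of Pure and Applied Logic 66 (1994)
\bibitem{Ignatiev93} Ignatiev, K.N.: The provability logic for $\Sigma_1$-interpolability. Annals of Pure and Applied Logic 64 (1993)
\bibitem{LiWang21} Li, Y., Wang, Y.: Planning-based knowing how: a unified approach. Artificial Intelligence 296 (2021)
\bibitem{MH69} McCarthy, J., Hayes, P.J.: Some philosophical problems from the standpoint of artificial intelligence. Machine Intelligence 4 (1969)
\bibitem{Shavrukov88} Shavrukov, V.Yu.: The logic of relative interpretability over Peano arithmetic (in Russian). Preprint, Steklov Mathematical Institute, Moscow (1988)
\bibitem{Solovay76} Solovay, R.M.: Provability interpretations of modal logic. Israel Journal of Mathematics 25 (1976)
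\bibitem{TW68} Thatcher, J.W., Wright, J.B.: Generalized finite automata theory with an application to a decision problem of second-order logic. Mathematical Systems Theory 2 (1968)
\bibitem{Vardanyan86} Vardanyan, V.A.: Arithmetic complexity of predicate logics of provability and their fragments. Soviet Mathematics Doklady 33 (1986)
\bibitem{Visser90} Visser, A.: Interpretability logic. In: Petkov, P.P. (ed.) Mathematical Logic. Plenum Press (1990)
\bibitem{Wang15} Wang, Y.: A logic of knowing how. In: Proceedings of LORI 2015. Springer (2015). arXiv:1505.06651
\bibitem{YH13} Yudkowsky, E., Herreshoff, M.: Tiling agents for self-modifying AI, and the L\"obian obstacle. Draft report, Machine Intelligence Research Institute (2013)
\end{thebibliography}
\end{document}
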